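\documentclass{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\sA}{\mathscr A}
\newcommand{\XX}{\boldsymbol X}
\newcommand{\YY}{\boldsymbol Y}
\newcommand{\uu}{\boldsymbol u}
\newcommand{\nnu}{\boldsymbol\nu}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Wb}{\widehat W}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\title{Mean-field solutions that no\\ finite agent system approximates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

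\begin{abstract}
For a bounded continuous pair force, limits of particle systems solve the mean-field equation. We show that the converse is false, both for the aggregation equation and for the Vlasov equation. In every dimension we construct a radial repulsive force and a compactly supported measure solution which stays at a positive distance from all finite particle solutions, whatever their size, masses and initial data. The solution has atoms, and the force is bounded but does not decay at infinity. The force can have any concave modulus of continuity that violates the Osgood condition for the order of the equation, and no other.

We then determine, in terms of such moduli and for bounded pair forces and running costs, when the compatibility condition in the $\Gamma$-convergence theorem of Fornasier, Lisini, Orrieri and Savar\'e can be removed. For every proper control subspace the answer is again the Osgood condition. Without it the finite agent problems may have no $\Gamma$-limit: their minima can reach the mean-field value along even $N$ and stay away from it along odd $N$, for every approximation of the initial measure.
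\end{abstract}

\noindent{\bf Keywords}: mean-field limit, mean-field optimal control, $\Gamma$-convergence, Vlasov equation, Osgood condition

\section{Introduction}
Large groups of interacting agents, such as cells, animals or vehicles, are commonly described by an equation for their probability distribution; see \cite{CCH} for a survey. When the group is to be controlled, this description has to be faithful in two directions. Limits of finite agent evolutions should solve the equation, and every solution that a planner may select should be approximately realized by finitely many agents. For bounded continuous interactions the first property follows by passing to the limit in the weak formulation. The second one is the subject of this paper.

We consider systems of order $m\in\{1,2\}$ in $\R^d$,
\begin{equation}\label{eq:state}
 x_i^{(m)}(t)=\frac1N\sum_{j=1}^N K(x_i(t)-x_j(t))+u_i(t),\qquad i=1,\dots,N,\quad t\in[0,T],
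\end{equation}
where $K$ is bounded and continuous and the controls $u_i$ take values in a subspace $U\subset\R^d$. In the absence of controls the mean-field equation is the aggregation equation or the Vlasov equation,
\begin{equation}\label{eq:mf}
\begin{aligned}
 &\partial_t\mu_t+\nabla_x\cdot\big((K*\rho_t)\mu_t\big)=0&&\text{if }m=1,\\
 &\partial_t\mu_t+v\cdot\nabla_x\mu_t+\nabla_v\cdot\big((K*\rho_t)\mu_t\big)=0&&\text{if }m=2,
\end{aligned}
\end{equation}
where $\rho_t$ is the distribution of the positions under $\mu_t$.

Fornasier, Lisini, Orrieri and Savar\'e \cite{FLOS} proved that optimal control problems for \eqref{eq:state} $\Gamma$-converge to their mean-field counterpart. Their theorem allows merely continuous interactions, so that neither system needs to have unique solutions. In exchange they impose a \emph{compatibility condition}. If $\Pi$ is the orthogonal projection onto $U^\perp$, for \eqref{eq:state} this condition reads
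\begin{equation}\label{eq:comp}
 \Pi K\ \text{is constant}.
\end{equation}
It lets the controller cancel the sampling error of the force, but it excludes any interaction in an uncontrolled direction. One may hope to remove \eqref{eq:comp}, since a recovery sequence is also free to adjust the initial states of all the agents. We show that this is possible for all bounded forces with a concave modulus of continuity $\omega$ exactly when
\begin{equation}\label{eq:osgood}
 \int_0^1\Big(\frac r{\omega(r)}\Big)^{1/m}\frac{\mathrm dr}r=+\infty .
\end{equation}
The main content is the negative part, of which we give a short version here.

\begin{theorem}\label{thm:intro}
Let $m\in\{1,2\}$, $d\ge1$, $T>0$, and let $\omega$ be a concave modulus violating \eqref{eq:osgood}.
\begin{enumerate}
\item There are a bounded, radial, repulsive force $K$ with modulus $\omega$, a compactly supported measure solution $\bar\mu$ of \eqref{eq:mf}, and $\delta>0$ such that
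\[
 \sup_{t\in[0,T]}W_1(\mu^N_t,\bar\mu_t)\ge\delta
\]
for every $N$ and for the empirical measure $\mu^N$ of every solution of \eqref{eq:state} with $u_i\equiv0$.
\item For every subspace $U\ne\R^d$ there are a bounded force with modulus $\omega$, deriving from an even potential, and a bounded Lipschitz running cost for which the finite agent control problems have no $\Gamma$-limit as $N\to\infty$.
\end{enumerate}
\end{theorem}

For Lipschitz forces, every solution of \eqref{eq:mf} is a limit of particle solutions by the stability theory of Braun and Hepp \cite{BH} and Dobrushin \cite{Do}. Uniqueness and stability persist under Osgood conditions; see Inversi and Stefani \cite{IS} for first order equations and \cite{CISS} for the second order condition. Lipschitz dynamics are also assumed in the construction of recovery sequences for control problems in \cite{FS,La,CLOS}. For rougher forces, Jabin and Wang \cite{JW}, Bresch, Duerinckx and Jabin \cite{BDJ}, and Nguyen and Serfaty \cite{NS} obtain particle approximations of solutions which have sufficiently regular densities. Theorem \ref{thm:intro} shows that some assumption on the solution is necessary in such results, even for H\"older forces and even if only one approximating sequence is requested.

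On the negative side, non-uniqueness easily makes a \emph{given} sequence of particle solutions miss a given mean-field solution. It is also known that different smooth approximations of a transport equation can have different limits \cite{CCS}, and that for equations with nonlinear mobility a particle scheme can select the entropy solution among the weak ones \cite{DFR}. We know of no earlier example, for a continuous pair force, of a solution which is missed by \emph{every} sequence of particle solutions. The difficulty is that $o(N)$ agents may be placed anywhere. They exert a small force on the others and can therefore act as a hidden control.

Our construction gives this hidden control a sign. Two atoms sit at a distance at which the repulsion vanishes in a non-Lipschitz way, and the force is designed so that no third agent can push them together. Near this configuration every finite system is exactly rigid in the middle of the time interval, and all its agents, including the $o(N)$ exceptional ones, lie in a prescribed closed set. A third atom, held at an isolated point of this set, then imposes an exact balance of forces. A continuous stream of agents can maintain the balance and a discrete stream cannot. The one-dimensional instability $q^{(m)}=\omega(|q|)$ behind the construction is that of Peano's example and of Norton's dome \cite{No}. We control it by the energy method for dead cores \cite{ADS}; for $m=2$, condition \eqref{eq:osgood} is the one in V\'azquez's strong maximum principle \cite{Va}.

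Section 2 contains the notation and two lemmas on differential inequalities. In Section 3 we introduce the control problem and state the results in full. Sections 4 and 5 establish the localization and the rigidity of finite systems. The examples, and the positive result under \eqref{eq:osgood}, are in Section 6.

\section{Notation and preliminary results}
The state of an agent is $X=x\in\R^d$ if $m=1$ and $X=(x,v)\in\R^{2d}$, with $v=\dot x$, if $m=2$.

\subsection{Probability measures and transport distances}
We write $\cP_1(\R^k)$ for the probability measures with finite first moment, with the Wasserstein distance $W_1$. Our lower bounds hold for the smaller distance
\[
 \Wb(\rho,\rho'):=\inf\Big\{\int\min\{|x-y|,1\}\dd\gamma(x,y):\ \gamma\text{ is a coupling of }\rho\text{ and }\rho'\Big\}.
\]
For a bounded Lipschitz function $\zeta$,
\begin{equation}\label{eq:dual}
 \Big|\int\zeta\dd(\rho-\rho')\Big|\le\max\{\operatorname{Lip}\zeta,\operatorname{osc}\zeta\}\,\Wb(\rho,\rho').
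\end{equation}
In particular, if $K$ is bounded and uniformly continuous, then $\|K*\rho-K*\rho'\|_\infty\to0$ as $\Wb(\rho,\rho')\to0$.

\subsection{Moduli of continuity}
\begin{definition}
A \emph{modulus} is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ which vanishes only at $0$. A map $K$ \emph{has modulus $\omega$} if $|K(x)-K(y)|\le C\omega(|x-y|)$ for some $C$ and all $x,y$.
\end{definition}
We set $\lambda(r):=\omega(r)/r$. By concavity $\lambda$ is nonincreasing, $\omega$ is subadditive, and $\omega(r)\ge\omega(1)\min\{r,1\}$. Thus bounded Lipschitz maps have every modulus. If \eqref{eq:osgood} fails, then $\lambda(r)\to+\infty$ as $r\downarrow0$.

We recall Osgood's lemma in the form that we need.
\begin{lemma}\label{le:osgood}
Assume \eqref{eq:osgood}. If $H\in C^{m-1,1}([0,T])$ is nonnegative, $H^{(k)}(0)=0$ for $k<m$, and $0\le H^{(m)}\le C\omega(H)$ a.e., then $H\equiv0$.
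\end{lemma}
\begin{proof}
If $m=2$, multiplying by $H'\ge0$ and integrating gives $(H')^2\le2CH\omega(H)$. So in both cases $H'\le C'H\lambda(H)^{1/m}$ where $H>0$. If $H(t)>0$, this gives $\int_0^{H(t)}\lambda(r)^{-1/m}r^{-1}\dd r\le C't$, against \eqref{eq:osgood}.
\end{proof}

\subsection{Dead cores for systems of differential inequalities}
If $g\ge0$ is $\Lambda$-Lipschitz on a compact interval $I$ of length at least $1/2$, then $g\ge\frac12\max g$ on an interval of length $\min\{\max g/(2\Lambda),1/4\}$. Hence
\begin{equation}\label{eq:interp}
 \max_Ig\le2\Big(\Lambda\int_Ig\Big)^{1/2}+8\int_Ig .
\end{equation}
In the next lemma it is essential that $\varepsilon$ depends neither on the number of functions nor on their weights.

\begin{lemma}\label{le:core}
Assume that \eqref{eq:osgood} fails. For all $\kappa,\Lambda>0$ there is $\varepsilon>0$ with the following property. Let $w_i>0$ be finitely many weights with sum $1$, and let $q_i\in C^m([0,1])$ satisfy
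\begin{equation}\label{eq:core}
 |q_i|\le\varepsilon,\qquad|q_i'|\le\Lambda,\qquad
 q_i^{(m)}\ge\kappa\sum_jw_j\,\omega(|q_j|)-\varepsilon\,\omega(|q_i|).
\end{equation}
Then all the $q_i$ vanish on $[1/4,3/4]$.
\end{lemma}
\begin{proof}
Take $\varepsilon\le\min\{1,\kappa/4\}$ with $\omega(\varepsilon)\le1$, and put $A(t):=\sum_jw_j\omega(|q_j(t)|)$. Suppose that $\int_IA\le p$ for some $p\in(0,1]$ and some compact interval $I$ with $[1/4,3/4]\subset I\subset[0,1]$. The set $S$ of the indices with $\int_I\omega(|q_i|)\le2p$ has weight at least $1/2$. Since $\omega(|q_i|)\ge\omega(1)|q_i|$, inequality \eqref{eq:interp} gives $|q_i|\le C_1\sqrt p$ on $I$ for $i\in S$, with $C_1=C_1(\Lambda,\omega)$. Therefore $Q:=\sum_{i\in S}w_iq_i$ satisfies
\[
 Q^{(m)}\ge\frac\kappa2A-\varepsilon A\ge\frac\kappa4A,\qquad|Q|\le\frac A{\lambda(C_1\sqrt p)}\qquad\text{on }I.
\]
For $0<h<1/4$ let $I_h$ be obtained by removing a length $h$ from both ends of $I$. Choose a smooth $\zeta\ge0$, supported in the interior of $I$, with $\zeta=1$ on $I_h$ and $|\zeta^{(m)}|\le C_2h^{-m}$. Integrating by parts,
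\[
 \frac\kappa4\int_{I_h}A\le\int_I\zeta Q^{(m)}\le\int_I|\zeta^{(m)}||Q|\le\frac{C_2\,p}{h^m\lambda(C_1\sqrt p)} .
\]
Consequently, provided $h(p)<1/4$,
\begin{equation}\label{eq:half}
 \int_{I_{h(p)}}A\le\frac p2,\qquad\text{where }h(p):=\Big(\frac{8C_2}{\kappa\lambda(C_1\sqrt p)}\Big)^{1/m}.
\end{equation}
Set $p_k:=2^{-k}\omega(\varepsilon)$ and $r_k:=C_1\sqrt{p_k}$. Since $\lambda^{-1/m}$ is nondecreasing,
\[
 \sum_{k\ge0}\lambda(r_k)^{-1/m}\le\frac2{\log2}\int_0^{\sqrt2\,r_0}\lambda(r)^{-1/m}\frac{\mathrm dr}r .
\]
The right-hand side tends to $0$ with $\varepsilon$, so we can arrange $\sum_kh(p_k)<1/4$. We start from $\int_0^1A\le p_0$ and iterate \eqref{eq:half}. All the intervals obtained contain $[1/4,3/4]$, whence $\int_{1/4}^{3/4}A\le p_k$ for every $k$.
\end{proof}

\section{The optimal control problem and main results}
We use the framework of \cite{FLOS} in the state space $\R^{md}$, restricted to bounded pair forces and bounded running costs.

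\paragraph{Cost functional.}
Let $L:\R^{md}\times\cP_1(\R^{md})\to[0,\infty)$ be bounded and continuous. Let $\psi:U\to[0,\infty)$ be convex, with $\psi(0)=0$, and moderated in the sense of \cite{FLOS}: $1+\psi(u)$ is comparable to $1+\phi(|u|)$ for an increasing, convex, superlinear $\phi$ with $\phi(2r)\le C(1+\phi(r))$. In particular
\begin{equation}\label{eq:psi}
 |u|\le C(1+\psi(u)),\qquad\psi(u+z)\le C_R(1+\psi(u))\quad\text{for }u,z\in U,\ |z|\le R.
\end{equation}
To trajectories $\XX=(X_1,\dots,X_N)$ and controls $\uu\in L^1(0,T;U^N)$ we associate the measures
\[
 \mu[\XX]_t:=\frac1N\sum_i\delta_{X_i(t)},\qquad
 \nnu[\XX,\uu]:=\frac{\mathrm dt}T\otimes\frac1N\sum_iu_i(t)\delta_{X_i(t)}
\]
and the cost
\[
 \cE^N(\XX,\uu):=\frac1{NT}\sum_i\int_0^T\Big(L(X_i(t),\mu[\XX]_t)+\psi(u_i(t))\Big)\dd t .
\]
For $\mu\in AC([0,T];\cP_1(\R^{md}))$ and $\nnu=T^{-1}\mathrm dt\otimes\mathsf u(t,\cdot)\mu_t$, where $\mathsf u$ is a Borel field with values in $U$, we set
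\[
 \cE(\mu,\nnu):=\frac1T\int_0^T\!\!\int\Big(L(X,\mu_t)+\psi(\mathsf u(t,X))\Big)\dd\mu_t(X)\dd t .
\]

\paragraph{The constraints.}
The set $\sA^N$ consists of the pairs $(\XX,\uu)$ of finite cost solving \eqref{eq:state}. The set $\sA$ consists of the pairs $(\mu,\nnu)$ of finite cost solving \eqref{eq:mf} in the sense of distributions, with $K*\rho_t+\mathsf u$ in place of $K*\rho_t$. We say that $(\XX^N,\uu^N)\in\sA^N$ \emph{converges} to $(\mu,\nnu)$ if $\mu[\XX^N]\to\mu$ in $C([0,T];\cP_1)$ and $\nnu[\XX^N,\uu^N]\rightharpoonup^*\nnu$. It is a \emph{recovery sequence} if moreover $\cE^N(\XX^N,\uu^N)\to\cE(\mu,\nnu)$. Upper and lower $\Gamma$-limits refer to this convergence, with the value $+\infty$ assigned to pairs of measures that do not come from $\sA^N$.

We also need a wider class of finite systems.
\begin{definition}
A \emph{weighted system} is a finite family of curves $x_i\in C^1([0,T];\R^d)$ with weights $w_i>0$ of sum $1$. Its distribution is $\rho_t:=\sum_iw_i\delta_{x_i(t)}$. The agent $i$ is \emph{free} if $x_i\in C^m$ and $x_i^{(m)}=K*\rho_t(x_i)$ on $[0,T]$. The \emph{steered mass} is the total weight of the agents that are not free.
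\end{definition}

\paragraph{The minimum problems.}
We denote by $E^N(\XX_0)$ the infimum of $\cE^N$ over the pairs in $\sA^N$ with initial state $\XX_0$, and by $E(\mu_0)$ the infimum of $\cE$ over the pairs in $\sA$ with initial measure $\mu_0$.

\paragraph{Main results.}
Throughout, $m\in\{1,2\}$, $T>0$ and a modulus $\omega$ are fixed. The first result excludes approximation even with unequal masses, and even if part of the population is moved at will.

\begin{theorem}[A solution out of reach]\label{thm:radial}
Assume that \eqref{eq:osgood} fails and let $d\ge1$. There are a bounded force $K(x)=f(|x|)x/|x|$, with $f\ge0$ and with modulus $\omega$, and a compactly supported solution $\bar\mu$ of \eqref{eq:mf}, with position marginal $\bar\rho$, which have the following property. For every $\eta\in[0,1/5)$ there is $\delta>0$ such that every weighted system with steered mass at most $\eta$ satisfies
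\[
 \sup_{t\in[0,T]}\Wb(\rho_t,\bar\rho_t)\ge\delta .
\]
\end{theorem}

With equal masses, the approximation of a steady state can depend on the arithmetic of $N$.

\begin{theorem}[Dependence on $N$]\label{thm:arith}
Assume that \eqref{eq:osgood} fails, and let $d=1$ and $\theta\in(0,1)$. Put
\[
 \bar\rho:=\theta\,\delta_2+\frac{1-\theta}3\,(\delta_0+\delta_{12}+\delta_{30}),
\]
and let $\bar\mu:=\bar\rho$ if $m=1$, $\bar\mu:=\bar\rho\otimes\delta_0$ if $m=2$. There are a bounded odd force $K$ with modulus $\omega$, for which $\bar\mu$ is a steady solution of \eqref{eq:mf}, and constants $C,\delta>0$ such that the following holds for \eqref{eq:state} with $u_i\equiv0$.
\begin{enumerate}
\item If $\theta N\in\Z$, some solution satisfies $\sup_tW_1(\mu[\XX]_t,\bar\mu)\le C/N$.
\item If $\theta N\notin\Z$, every solution satisfies $\sup_t\Wb(\rho_t,\bar\rho)\ge\delta$.
\end{enumerate}
\end{theorem}

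\begin{theorem}[Failure of $\Gamma$-convergence]\label{thm:minima}
Assume that \eqref{eq:osgood} fails, and let $U\ne\R^d$ and $\theta\in(0,1)$. There are an even potential $V\in C^1(\R^d)$ such that $K=-\nabla V$ is bounded and has modulus $\omega$, a bounded Lipschitz cost $L$ depending only on the position, a measure $\mu_0$ with four atoms, and constants $C,c>0$ such that the following holds for every $\psi$.
\begin{enumerate}
\item The constant pair $(\mu_0,0)$ belongs to $\sA$, and $E(\mu_0)=\cE(\mu_0,0)=0$.
\item If $\theta N\in\Z$, there is $\XX_0$ with $W_1(\mu[\XX_0],\mu_0)+E^N(\XX_0)\le C/N$.
\item If $\theta N\notin\Z$, every $\XX_0$ satisfies $W_1(\mu[\XX_0],\mu_0)+E^N(\XX_0)\ge c$.
\item At $(\mu_0,0)$ the upper $\Gamma$-limit of $\cE^N$ is $+\infty$. The lower $\Gamma$-limit is $0$ if $\theta$ is rational and $+\infty$ if $\theta$ is irrational.
\end{enumerate}
\end{theorem}

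For $\theta=1/2$ there is no $\Gamma$-limit, so the theorem of \cite{FLOS} cannot be extended by correcting the limit functional. Theorems \ref{thm:radial} and \ref{thm:minima} contain Theorem \ref{thm:intro}. The last result shows that the examples have the best possible regularity. It replaces \eqref{eq:comp} by the weaker requirement
\begin{equation}\label{eq:trans}
 |\Pi K(x+h)-\Pi K(x)|\le C\omega(|h|)\qquad\text{for all }x\in\R^d,\ h\in U^\perp .
\end{equation}

\begin{theorem}[The threshold]\label{thm:threshold}
For every subspace $U\ne\R^d$ the following are equivalent.
\begin{enumerate}
\item[(a)] The modulus $\omega$ satisfies \eqref{eq:osgood}.
\item[(b)] For every bounded continuous $K$ satisfying \eqref{eq:trans}, and all $L,\psi$ as above, every pair in $\sA$ has a recovery sequence.
\item[(c)] For every bounded $K=-\nabla V$ with $V$ even and with modulus $\omega$, all $L,\psi$ as above, and every compactly supported $\mu_0$, there are initial states with $\mu[\XX^N_0]\to\mu_0$ in $\cP_1$ and $\limsup_NE^N(\XX_0^N)\le E(\mu_0)$.
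\end{enumerate}
\end{theorem}

The proofs of compactness and of the $\Gamma$-$\liminf$ inequality in \cite[Theorems 3.1 and 3.2]{FLOS} do not use compatibility. So (b) and (c) are exactly the missing halves of $\Gamma$-convergence and of the convergence of minima.

\subsection{Examples}
\paragraph{Uncontrolled systems.}
Take $U=\{0\}$. By Theorems \ref{thm:radial} and \ref{thm:threshold}, particle solutions are dense among the solutions of \eqref{eq:mf} in $AC([0,T];\cP_1)$, for all bounded forces with modulus $\omega$, if and only if \eqref{eq:osgood} holds. For $\omega(r)=r|\log r|^\beta$ near $0$, with $\beta\ge0$, this means $\beta\le m$. In particular the force in Theorem \ref{thm:radial} can be H\"older continuous of every exponent less than $1$.

\paragraph{A fully controlled second order system.}
Take $m=2$ and $U=\R^d$. Then \eqref{eq:comp} holds, and by \cite{FLOS} the solution of Theorem \ref{thm:radial} is a limit of controlled systems whose control cost tends to zero. Integrable controls produce $C^1$ positions. Hence Theorem \ref{thm:radial} shows that every approximating sequence, whatever its cost, must act on at least $(1/5-o(1))N$ agents.

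\paragraph{Forces of finite range.}
Our forces do not decay at infinity. This is needed only to handle distant agents. If all agents are free and their initial states lie in a fixed ball, their positions remain in a ball of radius $R$ determined by that ball, $T$ and $\|K\|_\infty$. Multiplying $K$ by a smooth radial cutoff with values in $[0,1]$, equal to $1$ for $|x|\le2R+30$, changes neither these systems nor the solutions $\bar\mu$ constructed below. For such systems Theorems \ref{thm:radial} and \ref{thm:arith} therefore hold with compactly supported forces. We do not know whether there are examples with a compactly supported force and unrestricted initial data, or examples in which $\bar\mu$ has a bounded density.

\section{The finite dimensional problem}
The change of variable $t\mapsto t/T$ multiplies forces, controls and velocities by constants. Since Theorem \ref{thm:minima} holds for every $\psi$, we may assume $T=1$ in the proofs of Theorems \ref{thm:radial}--\ref{thm:minima}, and we do so until Section \ref{sec:positive}.

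We shall argue with sequences of weighted systems and omit the index of the sequence. The symbol $o(1)$ denotes a quantity which tends to zero along the sequence, uniformly in time and in the agents concerned. The number of agents is not required to diverge.

Let $\Sigma\subset\R^d$ be a compact set with finitely many connected components, and put
\[
 \ell_\Sigma(x):=\min\{\dist(x,\Sigma),1\}.
\]

\begin{lemma}\label{le:local}
Let $K$ be bounded and continuous, and let $\bar\rho_0$ be a probability measure on $\Sigma$. Consider a sequence of weighted systems with steered mass at most $\eta$ such that
\begin{equation}\label{eq:local}
 \Wb(\rho_0,\bar\rho_0)\to0,\qquad\int_0^1\!\!\int\ell_\Sigma\dd\rho_t\dd t\to0 .
\end{equation}
There is a constant $\Lambda$ such that, far enough along the sequence, to each component $\Sigma'$ of $\Sigma$ there corresponds a set $\cR(\Sigma')$ of free agents with
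\[
 \sum_{i\in\cR(\Sigma')}w_i\ge\bar\rho_0(\Sigma')-\eta-o(1),
\]
and with $|\dot x_i|\le\Lambda$ and $\dist(x_i,\Sigma')=o(1)$ on $[0,1]$ for all $i\in\cR(\Sigma')$.
\end{lemma}
\begin{proof}
Let $\delta\to0$ be a positive upper bound for the integral in \eqref{eq:local}. Discard the agents that are not free and those with $\int_0^1\ell_\Sigma(x_i)\dd t>\sqrt\delta$. The discarded weight is at most $\eta+\sqrt\delta$. Let $i$ be a remaining agent. If $m=1$, then $|\dot x_i|\le\|K\|_\infty$. If $m=2$ and $\sqrt\delta<1/4$, there are times $t_1\le1/4$ and $t_2\ge3/4$ at which $\dist(x_i,\Sigma)<1$. This bounds the mean velocity on $[t_1,t_2]$, and $|\ddot x_i|\le\|K\|_\infty$. In both cases
\[
 |\dot x_i|\le\Lambda:=2(\diam\Sigma+2)+\|K\|_\infty .
\]
By \eqref{eq:interp}, $\ell_\Sigma(x_i)\le C\delta^{1/4}$ on $[0,1]$. By continuity $x_i$ stays within this distance of a single component of $\Sigma$, and we assign it to that component. Finally, by \eqref{eq:dual} the agents which start in a small fixed neighbourhood of $\Sigma'$ have weight at least $\bar\rho_0(\Sigma')-o(1)$.
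\end{proof}

\section{Rigidity estimates}
In this section \eqref{eq:osgood} fails. The particular distances used below serve only to keep the different interactions apart.

\begin{definition}\label{def:rigid}
A bounded function $f:[0,\infty)\to\R$ with modulus $\omega$ is a \emph{rigid profile} if
\begin{enumerate}
\item[(f1)] $f=0$ on $[0,1/2]$ and $f$ is Lipschitz on $[0,29]$;
\item[(f2)] $f(30)=0$ and $f(r)\ge\omega(|r-30|)$ for $|r-30|\le1/2$;
\item[(f3)] $f$ is strictly increasing on $[30,\infty)$ and $f\big(\sqrt{900+1/4}\,\big)>\max_{[0,30]}|f|$;
\item[(f4)] either $f\ge0$, or $d=1$ and $f(r)+f(30-r)\ge0$ for $r\in[0,30]$.
\end{enumerate}
\end{definition}
Once $f$ is given on $[0,30]$, the requirements on $[30,\infty)$ are met by
\begin{equation}\label{eq:tail}
 f(r):=M\big(\omega(\min\{r-30,1\})+\arctan(r-30)\big),\qquad r\ge30,
\end{equation}
with $M\ge1$ large. The force $K(x):=f(|x|)x/|x|$, $K(0):=0$, is bounded, has modulus $\omega$, and is Lipschitz on $\{|x|\le29\}$. It derives from the radial potential $V(x)=-\int_0^{|x|}f$.

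For $a\ne c$ in $\R^d$, the function
\[
 G_{a,c}(y):=n\cdot\big(K(c-y)-K(a-y)\big),\qquad n:=\frac{c-a}{|c-a|},
\]
measures how much an agent at $y$ pushes $a$ and $c$ apart.

\begin{lemma}\label{le:sign}
Let $f$ be a rigid profile and $|c-a|=30$. Then $G_{a,c}\ge0$ on $\R^d$. Moreover:
\begin{enumerate}
\item if $f\ge0$, then $G_{a,c}(y)=0$ implies $f(|y-a|)=f(|y-c|)=0$;
\item if $d=1$ and $c=a+30$, then $G_{a,c}(a+s)=0$ implies $s\in[0,30]$ and $f(s)+f(30-s)=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
The claims are clear for $y\in\{a,c\}$, since $f(0)=f(30)=0$. Otherwise put $s:=n\cdot(y-a)$, $r_a:=|y-a|$ and $r_c:=|y-c|$, so that
\[
 G_{a,c}(y)=f(r_a)\frac s{r_a}+f(r_c)\frac{30-s}{r_c}.
\]
If $0<s<30$, both fractions are positive, and they equal $1$ when $d=1$. The claims then follow from (f4).

If $s\ge30$, then $r_a^2=r_c^2+60s-900\ge r_c^2+900$. We have $f(r_a)>|f(r_c)|$, by (f1) and (f3), in each of the cases $r_c\le1/2$, $1/2\le r_c\le30$ and $r_c\ge30$. Also $s/r_a\ge(s-30)/r_c\ge0$ and $s/r_a>0$. Hence $G_{a,c}(y)>0$. The case $s\le0$ is symmetric.
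\end{proof}

We can now prove the rigidity of finite systems. From now on $e$ is a fixed unit vector and $J:=[1/4,3/4]$.

\begin{proposition}\label{pr:rigid}
Let $f$ be a rigid profile. Let $\Sigma\subset(\{0,30\}\cup[2,28])\,e$ be a compact set with finitely many components, in which $0$, $30e$ and a third point $b_0e$ are isolated. Let $\bar\rho_t$, $t\in[0,1]$, be probability measures on $\Sigma$, and assume that $\bar\rho_0$ gives mass greater than $\eta$ to each of these three points. Consider a sequence of weighted systems with steered mass at most $\eta$ and
\[
 \sup_t\Wb(\rho_t,\bar\rho_t)\to0 .
\]
Far enough along the sequence, there are three free agents whose trajectories $a,b,c$ stay within $o(1)$ of $0$, $b_0e$, $30e$ and satisfy
\begin{equation}\label{eq:rigid}
 |c(t)-a(t)|=30,\qquad G_{a(t),c(t)}(x_j(t))=0\qquad\text{for all }t\in J\text{ and every agent }j .
\end{equation}
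\end{proposition}
\begin{proof}
STEP 1: (\textbf{The distances between two clusters.})
By \eqref{eq:dual} we have $\sup_t\int\ell_\Sigma\dd\rho_t\to0$, so Lemma \ref{le:local} applies. The sets it associates with the three isolated points eventually have weight at least $2\kappa$, for a fixed $\kappa>0$. Choose trajectories $b$ in $\cR(\{b_0e\})$ and $c$ in $\cR(\{30e\})$. For $i\in\cR_0:=\cR(\{0\})$ set
\[
 q_i(t):=|c(t)-x_i(t)|-30 .
\]
Then $q_i\in C^m$, $|q_i|=o(1)$ and $|q_i'|\le2\Lambda$. For a nonvanishing $C^m$ curve $z$,
\begin{equation}\label{eq:convex}
 |z|^{(m)}\ge\frac z{|z|}\cdot z^{(m)} ;
\end{equation}
this is an identity for $m=1$ and follows from the convexity of the norm for $m=2$. Since $x_i$ and $c$ are free,
\begin{equation}\label{eq:qG}
 q_i^{(m)}\ge\sum_jw_j\,G_{x_i,c}(x_j),
\end{equation}
where the sum is over all agents.

STEP 2: (\textbf{The contribution of each agent.})
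Fix a time and let $y=x_j$. If $|y|\le1/10$, then $K(x_i-y)=0$, and the directions of $c-y$ and $c-x_i$ have scalar product at least $1/2$. By (f2),
\[
 G_{x_i,c}(y)\ge\tfrac12\,\omega\big(\big||c-y|-30\big|\big)\ge0 .
\]
For $j\in\cR_0$ this lower bound is $\frac12\omega(|q_j|)$. In the same way $G_{x_i,c}(y)\ge0$ if $|y-30e|\le1/10$.

For the other positions, let $\tilde c$ be the point at distance $30$ from $x_i$ on the ray from $x_i$ through $c$. Then $|\tilde c-c|=|q_i|$, and $G_{x_i,\tilde c}\ge0$ by Lemma \ref{le:sign}. Hence
\[
 G_{x_i,c}(y)\ge-|K(c-y)-K(\tilde c-y)| .
\]
If $\dist(y,[2,28]e)\le1/10$, both arguments of $K$ have norm at most $29$, and the right-hand side is at least $-C|q_i|$. For every remaining agent it is at least $-C\omega(|q_i|)$. These remaining agents have $\ell_\Sigma(y)\ge1/10$, so their total weight is $o(1)$.

STEP 3: (\textbf{Conclusion.})
Since $\lambda(0+)=+\infty$, we have $|q_i|\le o(1)\,\omega(|q_i|)$. Thus \eqref{eq:qG} gives
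\[
 q_i^{(m)}\ge\frac12\sum_{j\in\cR_0}w_j\,\omega(|q_j|)-o(1)\,\omega(|q_i|),\qquad i\in\cR_0 .
\]
After normalizing the weights in $\cR_0$, the hypotheses of Lemma \ref{le:core} hold far enough along the sequence, with the constants $\kappa$ and $2\Lambda$. So $q_i=0$ on $J$. Choose any $i\in\cR_0$ and put $a:=x_i$. On $J$ the left-hand side of \eqref{eq:qG} is zero, and each term on the right is nonnegative by Lemma \ref{le:sign}. Hence each term vanishes.
\end{proof}

\section{Proof of the main Theorems}
\subsection{The radial example}
\begin{proof}[Proof of Theorem \ref{thm:radial}]
STEP 1: (\textbf{The force.})
Let $g\ge0$ be a Lipschitz function supported in $[1/2,3/2]$, of class $C^1$ away from $r=1$, with
\[
 g(r)=1+|r-1|\qquad\text{for }|r-1|\le1/4 .
\]
For $\tau>0$ let $\xi$ solve
\[
 \xi^{(m)}=\frac\tau5\,g(\xi),\qquad\xi(0)=1,\qquad\text{and }\ \xi'(0)=\sqrt\tau\ \text{ if }m=2 .
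\]
Fix $\tau$ so small that $\xi'>0$ and $|\xi-1|\le1/10$ on $[-1,1]$. For $t\in[0,1]$ define
\[
 \chi(t):=2+5\int_{2/5}^{3/5}\xi(t-s)\dd s,\qquad
 \varphi(t):=5\int_{2/5}^{3/5}\tau g(\xi(t-s))\dd s .
\]
Then $\chi'>0$, $|\chi-3|\le1/10$ and $\chi^{(m)}=\varphi/5$. The function $\varphi$ is positive. It is of class $C^1$, despite the corner of $g$, because it is a moving average of a continuous function. We can therefore find a $C^1$ function $g_1\ge0$, supported in $[5/2,7/2]$, with $g_1(\chi(t))=\varphi(t)$ for $t\in[0,1]$.

Let $g_2\ge0$ be smooth and positive exactly on $(10,10.5)\cup(20,22)$. Define
\[
 f:=\tau g+g_1+g_2\ \text{ on }[0,29],\qquad
 f(r):=\min\{1,2(r-29)\}\,\omega(30-r)\ \text{ on }[29,30],
\]
and extend $f$ by \eqref{eq:tail}. This is a nonnegative rigid profile. The force $K$ is of class $C^1$ on $\{|x|<29,\ |x|\ne1\}$.

STEP 2: (\textbf{The mean-field solution.})
Consider three atoms at rest, a moving atom, and a stream:
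\begin{equation}\label{eq:ghost}
 \bar\rho_t:=\frac15\big(\delta_0+\delta_{10e}+\delta_{30e}+\delta_{(10-\chi(t))e}\big)
 +\int_{2/5}^{3/5}\delta_{(10+\xi(t-s))e}\dd s .
\end{equation}
These measures are concentrated on $\Sigma:=(\{0,10,30\}\cup[6.9,7.1]\cup[10.9,11.1])\,e$ and give mass $1/5$ to each component. The distances from $0$ or from $30e$ to the other points of $\Sigma$ belong to
\[
 \{10,20,30\}\cup[6.9,7.1]\cup[10.9,11.1]\cup[18.9,19.1]\cup[22.9,23.1].
\]
Distances within the stream are at most $0.2$, and those between the stream and the moving atom lie in $[3.8,4.2]$. The profile vanishes at all these distances. So the only interactions are those of the atom at $10e$ with the stream and with the moving atom.

The force on the atom at $10e$ is $\frac15(f(\chi)-\varphi)e=0$. The force on a point of the stream is $\frac\tau5g(\xi)e=\xi^{(m)}e$, and the force on the moving atom is $-\frac15\varphi e=-\chi^{(m)}e$. Thus every curve in \eqref{eq:ghost} solves $x^{(m)}=K*\bar\rho_t(x)$. The distribution $\bar\mu_t$ of the corresponding states is a compactly supported solution of \eqref{eq:mf}. The same list of distances gives
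\begin{equation}\label{eq:field}
 K*\bar\rho_t(11e)=\frac\tau5\,e\qquad\text{for all }t\in[0,1].
\end{equation}

STEP 3: (\textbf{An exact balance in nearby finite systems.})
Suppose that the conclusion fails for some $\eta<1/5$. Then there is a sequence of weighted systems as in Proposition \ref{pr:rigid}, with $b_0=10$. We work far enough along it. By \eqref{eq:rigid} and Lemma \ref{le:sign},
\begin{equation}\label{eq:zero}
 f(|x_j-a|)=f(|x_j-c|)=0\qquad\text{on }J,\text{ for every }j .
\end{equation}
No force acts on $a$ or on $c$, so $a^{(m)}=c^{(m)}=0$ on $J$. The vector $c-a$ is affine in time and has constant length. Hence $n:=(c-a)/30$ is constant on $J$.

We apply \eqref{eq:zero} to $b$. The distances $|b-a|$ and $|b-c|$ are close to $10$ and $20$, so the choice of $g_2$ forces $|b-a|\le10$ and $|b-c|\le20$. Since $|c-a|=30$, we obtain $b=(2a+c)/3$. Therefore $b^{(m)}=0$ on $J$. As $b$ is free and $K$ is odd,
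\begin{equation}\label{eq:balance}
 \sum_jw_jk_j=0\quad\text{on }J,\qquad\text{where }k_j:=n\cdot K(z_j),\quad z_j:=x_j-b .
\end{equation}

STEP 4: (\textbf{Corners cannot cancel.})
Put $r_j:=|z_j|$. Since $f>0$ on $(30,\infty)$, \eqref{eq:zero} gives $|x_j-a|,|x_j-c|\le30$ on $J$. Hence
\[
 r_j^2=\tfrac23|x_j-a|^2+\tfrac13|x_j-c|^2-200\le700<29^2 .
\]
Let $t_0$ be an interior point of $J$. If $r_j(t_0)\ne1$, then $k_j$ is of class $C^1$ near $t_0$. If $r_j(t_0)=1$, then at that time $|x_j-c|\le21$, and \eqref{eq:zero} improves this to $|x_j-c|\le20$. Since $|x_j-c|^2=401-40\,n\cdot z_j$, we get $n\cdot z_j(t_0)\ge1/40$. Near $t_0$ we have $k_j=\tau(1+|r_j-1|)\,n\cdot z_j/r_j$, so the right and left derivatives of $k_j$ at $t_0$ exist and differ by
\[
 2\tau\,|r_j'(t_0)|\;n\cdot z_j(t_0)\ \ge\ \frac\tau{20}\,|r_j'(t_0)| .
\]
This only uses $x_j\in C^1$, so it also holds for the steered agents. By \eqref{eq:balance} the weighted sum of these differences is zero. We conclude that
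\begin{equation}\label{eq:tangent}
 r_j(t_0)=1\quad\Longrightarrow\quad r_j'(t_0)=0 .
\end{equation}

STEP 5: (\textbf{A transversal crossing.})
The set $\cR_1:=\cR([10.9,11.1]e)$ of Lemma \ref{le:local} has weight at least $1/5-\eta-o(1)$. Since $\xi$ is strictly increasing, there is $\gamma>0$ such that the stream lies in $\{x\cdot e\le11-2\gamma\}$ at time $0.3$ and in $\{x\cdot e\ge11+2\gamma\}$ at time $0.7$. By \eqref{eq:dual}, all agents of $\cR_1$, up to a set of weight $o(1)$, satisfy
\[
 x_j(0.3)\cdot e<11-\gamma,\qquad x_j(0.7)\cdot e>11+\gamma .
\]
Choose one of them. It stays within $o(1)$ of $[10.9,11.1]e$, and $b=10e+o(1)$. Hence $r_j(0.3)<1<r_j(0.7)$.

Let $t_0>0.3$ be the first time at which $r_j=1$. Then $x_j(t_0)=11e+o(1)$ and $z_j(t_0)=e+o(1)$. The agent $j$ is free and $b^{(m)}=0$, so \eqref{eq:convex} and \eqref{eq:field} give
\[
 r_j^{(m)}(t_0)\ge z_j(t_0)\cdot\big(K*\rho_{t_0}\big)(x_j(t_0))=\frac\tau5+o(1)>0 .
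\]
For $m=1$ this contradicts \eqref{eq:tangent}. For $m=2$ it shows, together with \eqref{eq:tangent}, that $t_0$ is a strict local minimum of $r_j$. This is impossible, because $r_j<1$ just before $t_0$.
\end{proof}

\subsection{The steady example}
\begin{proof}[Proof of Theorem \ref{thm:arith}]
STEP 1: (\textbf{The force.})
Put $p:=(1-\theta)/3$, and write $I_k:=[k-1/2,k+1/2]$. Choose a continuous $\Gamma:[0,15]\to[0,\infty)$ which equals $\omega$ on $[0,1/2]$, is Lipschitz on $[1/2,15]$, and vanishes exactly on $\{0,12\}\cup I_2$. Choose a Lipschitz function $f$ on $[0,15]$ with
\begin{gather*}
 f=0\ \text{on }[0,1/2],\qquad f=-p\ \text{on }I_2,\qquad f(6)=-2\theta,\qquad f=-2p\ \text{on }I_{10},\\
 f(12)=\theta,\qquad f=\Gamma+\theta-p\ \text{on }I_{14},\qquad f(15)=\Gamma(15)/2 .
\end{gather*}
Extend it by $f(30-r):=\Gamma(r)-f(r)$ for $r\in[0,15]$, and then by \eqref{eq:tail}. We obtain a rigid profile with
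\[
 f=p-\theta\ \text{on }I_{16},\qquad f(18)=-\theta,\qquad f=p\ \text{on }I_{28}.
\]
The zero set of $f(s)+f(30-s)$ in $[0,30]$ is $Z:=\{0,12,18,30\}\cup I_2\cup I_{28}$.

STEP 2: (\textbf{Explicit solutions.})
Place mass $p+\beta$ at $\alpha+12$, mass $\theta$ at a point of $\alpha+I_2$, and divide the remaining mass $2p-\beta$ in any way between $\alpha$ and $\alpha+30$. The force at $\alpha$ and at $\alpha+30$ is $-(p+\beta)\theta+\theta p=-\theta\beta$. The force at $\alpha+12$ is $(2p-\beta)\theta-2p\theta=-\theta\beta$. The force on the fourth atom is $-(2p-\beta)p+2p(p+\beta)=(1-\theta)\beta$.

Taking $\beta=0$ shows that $\bar\mu$ is a steady solution. Now let $\theta N\in\Z$, so that $N\ge2$. Place $\theta N$ agents at $2$ and divide the others as evenly as possible among $0,12,30$. Then $|\beta|\le1/N$. Translate the three latter groups by $-\theta\beta t^m/m!$ and the first group by $(1-\theta)\beta t^m/m!$. The relative displacement is at most $|\beta|\le1/2$, so this is an exact solution of the uncontrolled system. It proves the first claim.

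STEP 3: (\textbf{Nearby solutions have a group of mass exactly $\theta$.})
If the second claim fails, there is a sequence of uncontrolled solutions with $\theta N\notin\Z$ and $\sup_t\Wb(\rho_t,\bar\rho)\to0$. Apply Proposition \ref{pr:rigid} with $\Sigma=\{0,2,12,30\}$, $b_0=12$ and $\eta=0$. By Lemma \ref{le:sign}, $y_j:=x_j-a\in Z$ on $J$ for every $j$. Since $12$ is isolated in $Z$, we have $b=a+12$ on $J$. So the forces on $a$ and $b$ agree:
\[
 \frac1N\sum_jk(y_j)=0\quad\text{on }J,\qquad k(y):=K(12-y)+K(y).
\]
The values of $f$ give
\begin{gather*}
 k(0)=k(12)=f(12)=\theta,\qquad k(18)=-f(6)+f(18)=\theta,\qquad k(30)=-f(18)=\theta,\\
 k=-(p-\theta)+p=\theta\ \text{ on }I_{28},\qquad k=-2p-p=\theta-1\ \text{ on }I_2 .
\end{gather*}
Therefore $\theta N=\#\{j:y_j\in I_2\}$, which is a contradiction.
\end{proof}

\subsection{Non-convergence of minima}
\begin{proof}[Proof of Theorem \ref{thm:minima}]
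Take $e\in U^\perp$. Let $K_1=-V_1'$ be the force of Theorem \ref{thm:arith}, with $V_1$ even, and let $\Sigma:=\{0,2,12,30\}$. Define
\[
 V(x):=V_1(x\cdot e),\qquad L:=\ell_\Sigma(x\cdot e),
\]
and let $\mu_0$ be the steady state $\bar\mu$ placed on the line $\R e$. Then $K(x)=K_1(x\cdot e)e$, and the first claim is immediate. Placing the solutions of Theorem \ref{thm:arith}(1) on the same line, with zero controls, we obtain pairs in $\sA^N$ whose cost and whose distance from $\mu_0$ are $O(1/N)$. This proves the second claim.

For every pair in $\sA^N$ the components $x_i\cdot e$ solve the uncontrolled one-dimensional system with force $K_1$, because $u_i\cdot e=0$. Let $\rho_t$ denote their distribution. Suppose that the third claim fails. Since $\psi\ge0$, we obtain a sequence of such systems with $\theta N\notin\Z$ which satisfies \eqref{eq:local} with $\bar\rho_0=\bar\rho$. By Lemma \ref{le:local}, agents of total weight $1-o(1)$ stay within $o(1)$ of their initial positions. Hence $\sup_t\Wb(\rho_t,\bar\rho)\to0$, contrary to Theorem \ref{thm:arith}(2).

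Theorem \ref{thm:arith}(2) also shows that no sequence of admissible pairs with $\theta N\notin\Z$ converges to $(\mu_0,0)$. There are infinitely many such $N$, so the upper $\Gamma$-limit is $+\infty$. If $\theta$ is irrational every $N$ is of this kind, and the lower $\Gamma$-limit is $+\infty$ as well. If $\theta$ is rational, the pairs used for the second claim show that it is $0$.
\end{proof}

\subsection{$\Gamma$-convergence under the Osgood condition}\label{sec:positive}
Here $T$ is arbitrary. As in \cite{FLOS}, we sample trajectories by means of the superposition principle \cite[Theorem 3.4]{AC}. It states that if a narrowly continuous curve of probability measures solves $\partial_t\mu_t+\nabla\cdot(B_t\mu_t)=0$, with $B$ Borel and $\int_0^T\!\int|B_t|\dd\mu_t\dd t<\infty$, then the $\mu_t$ are the time marginals of a probability measure $\pi$ on continuous curves, concentrated on the absolutely continuous solutions of $\dot X=B_t(X)$. In the directions of $U$ we use the correction of \cite{FLOS}, and in the remaining directions a stability argument of Dobrushin's type.

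\begin{proof}[Proof of Theorem \ref{thm:threshold}]
To see that (b) implies (c), apply (b) to a minimizing sequence for $E(\mu_0)$ and take a diagonal sequence. By Theorem \ref{thm:minima}, (c) implies (a). We now assume (a), take $K$ as in (b), and fix $(\mu,\nnu)\in\sA$ with control field $\mathsf u$.

STEP 1: (\textbf{Sampling.})
By \eqref{eq:psi} the superposition principle applies to $\mu$, and $\sup_t|X(t)|$ is integrable with respect to the resulting measure $\pi$. Let $X_1,X_2,\dots$ be independent curves with law $\pi$, and put $u_i(t):=\mathsf u(t,X_i(t))$. Their positions satisfy
\[
 x_i^{(m)}=K*\rho_t(x_i)+u_i .
\]
By the strong law of large numbers we can fix a realization with two properties. First, $\frac1N\sum_{i\le N}\delta_{X_i}\to\pi$ weakly and with first moments on the space of curves, so that $\frac1N\sum_{i\le N}\delta_{X_i(t)}\to\mu_t$ in $W_1$, uniformly in $t$. Second,
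\begin{equation}\label{eq:lln}
 \frac1N\sum_{i\le N}\int_0^T\Phi(t,X_i,u_i)\dd t\longrightarrow\int_0^T\!\!\int\Phi(t,X,\mathsf u(t,X))\dd\mu_t\dd t
\end{equation}
for $\Phi=\psi(u)$, for $\Phi=(1+\psi(u))\mathbf 1_{\{|u|>R\}}$ with $R\in\N$, and for $\Phi=\zeta(t,X)\cdot u$ with $\zeta$ in a countable dense subset of $C_0([0,T]\times\R^{md};\R^d)$. In particular
\begin{equation}\label{eq:ui}
 \lim_{R\to\infty}\limsup_{N\to\infty}\frac1N\sum_{i\le N}\int_{\{|u_i|>R\}}(1+\psi(u_i))\dd t=0 .
\end{equation}
For each $t$, the functions $\frac1N\sum_jK(\cdot-x_j(t))$ converge to $K*\rho_t$ boundedly and locally uniformly. By tightness and dominated convergence,
\[
 \varepsilon_N(t):=\frac1N\sum_i\Big|\frac1N\sum_jK(x_i-x_j)-K*\rho_t(x_i)\Big|\longrightarrow0\quad\text{in }L^1(0,T).
\]

STEP 2: (\textbf{Definition of the finite system.})
By Peano's theorem there are curves $h_i:[0,T]\to U^\perp$, $i\le N$, with zero initial data, solving
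\[
 h_i^{(m)}=\Pi g_i,\qquad g_i:=\frac1N\sum_jK(x_i+h_i-x_j-h_j)-K*\rho_t(x_i).
\]
The positions $y_i:=x_i+h_i$ solve \eqref{eq:state} with the controls
\[
 u_i^N:=u_i-(\mathrm{Id}-\Pi)g_i\in U .
\]
Let $\YY^N=(Y_1,\dots,Y_N)$ be the corresponding states. Since $|g_i|\le2\|K\|_\infty$, \eqref{eq:psi} shows that $(\YY^N,\uu^N)\in\sA^N$.

STEP 3: (\textbf{The corrections are small.})
Let $H_N$ have zero initial data and $H_N^{(m)}=\frac1N\sum_i|h_i^{(m)}|$. Then $\frac1N\sum_i|h_i|\le H_N$. By \eqref{eq:trans}, subadditivity and Jensen's inequality,
\[
 0\le H_N^{(m)}\le\varepsilon_N+2C\omega(H_N).
\]
The functions $H_N$ are bounded in $C^{m-1,1}([0,T])$, and each of their limit points in $C^{m-1}$ vanishes by Lemma \ref{le:osgood}. Thus $H_N\to0$ in $C^{m-1}$, and
\begin{equation}\label{eq:close}
 \frac1N\sum_i\sup_t|Y_i(t)-X_i(t)|\to0 .
\end{equation}
It follows that $\mu[\YY^N]\to\mu$ in $C([0,T];\cP_1)$. Since $K$ is bounded and uniformly continuous on compact sets, \eqref{eq:close}, tightness and $\varepsilon_N\to0$ also give
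\begin{equation}\label{eq:gsmall}
 \frac1N\sum_i\int_0^T|u_i^N-u_i|\dd t\le\frac1N\sum_i\int_0^T|g_i|\dd t\to0 .
\end{equation}

STEP 4: (\textbf{Conclusion.})
We claim that \eqref{eq:lln} remains true for $\Phi=\psi(u)$ and $\Phi=\zeta\cdot u$ when $(X_i,u_i)$ is replaced by $(Y_i,u_i^N)$. Where $|u_i|\le R$, the error tends to zero by \eqref{eq:close} and \eqref{eq:gsmall}, because $\psi$ is locally Lipschitz and $\zeta$ is bounded and uniformly continuous. Where $|u_i|>R$, it is controlled by \eqref{eq:psi} and \eqref{eq:ui}. This proves the claim.

Hence the control costs converge. The measures $\nnu[\YY^N,\uu^N]$ have bounded total variation, so they converge weakly$^*$ to $\nnu$. Finally, for each $t$ we have $L(\cdot,\mu[\YY^N]_t)\to L(\cdot,\mu_t)$ boundedly and locally uniformly, and the running costs converge by tightness and dominated convergence. So $(\YY^N,\uu^N)$ is a recovery sequence.
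\end{proof}

\begin{thebibliography}{99}
\bibitem{AC} L.~Ambrosio and G.~Crippa. Continuity equations and ODE flows with non-smooth velocity. \emph{Proc. Roy. Soc. Edinburgh Sect. A}, 144:1191--1244, 2014.

\bibitem{ADS} S.~N. Antontsev, J.~I. D\'iaz, and S.~Shmarev. \emph{Energy Methods for Free Boundary Problems}. Birkh\"auser, Boston, 2002.

\bibitem{BH} W.~Braun and K.~Hepp. The Vlasov dynamics and its fluctuations in the $1/N$ limit of interacting classical particles. \emph{Comm. Math. Phys.}, 56:101--113, 1977.

\bibitem{BDJ} D.~Bresch, M.~Duerinckx, and P.-E. Jabin. A duality method for mean-field limits with singular interactions. arXiv:2402.04695.

\bibitem{CCH} J.~A. Carrillo, Y.-P. Choi, and M.~Hauray. The derivation of swarming models: mean-field limit and Wasserstein distances. In \emph{Collective Dynamics from Bacteria to Crowds}, pages 1--46. Springer, 2014.

\bibitem{CLOS} G.~Cavagnari, S.~Lisini, C.~Orrieri, and G.~Savar\'e. Lagrangian, Eulerian and Kantorovich formulations of multi-agent optimal control problems: equivalence and Gamma-convergence. \emph{J. Differential Equations}, 322:268--364, 2022.

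\bibitem{CCS} G.~Ciampa, G.~Crippa, and S.~Spirito. Smooth approximation is not a selection principle for the transport equation with rough vector field. \emph{Calc. Var. Partial Differential Equations}, 59, 2020.

\bibitem{CISS} G.~Crippa, M.~Inversi, C.~Saffirio, and G.~Stefani. Existence and stability of weak solutions of the Vlasov--Poisson system in localized Yudovich spaces. \emph{Nonlinearity}, 37, 2024.

\bibitem{DFR} M.~Di~Francesco, S.~Fagioli, and E.~Radici. Deterministic particle approximation for nonlocal transport equations with nonlinear mobility. arXiv:1801.08770.

\bibitem{Do} R.~L. Dobrushin. Vlasov equations. \emph{Funct. Anal. Appl.}, 13:115--123, 1979.

\bibitem{FLOS} M.~Fornasier, S.~Lisini, C.~Orrieri, and G.~Savar\'e. Mean-field optimal control as Gamma-limit of finite agent controls. \emph{European J. Appl. Math.}, 30:1153--1186, 2019. Numbering as in arXiv:1803.04689.

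\bibitem{FS} M.~Fornasier and F.~Solombrino. Mean-field optimal control. \emph{ESAIM Control Optim. Calc. Var.}, 20:1123--1152, 2014.

\bibitem{IS} M.~Inversi and G.~Stefani. Lagrangian stability for a system of non-local continuity equations under Osgood condition. arXiv:2301.11822.

\bibitem{JW} P.-E. Jabin and Z.~Wang. Mean field limit and propagation of chaos for Vlasov systems with bounded forces. \emph{J. Funct. Anal.}, 271:3588--3627, 2016.

\bibitem{La} D.~Lacker. Limit theory for controlled McKean--Vlasov dynamics. \emph{SIAM J. Control Optim.}, 55:1641--1672, 2017.

\bibitem{NS} Q.~H. Nguyen and S.~Serfaty. Singular mean-field limits via a multiscale mollification metric. arXiv:2607.10686.

\bibitem{No} J.~D. Norton. The dome: an unexpectedly simple failure of determinism. \emph{Philos. Sci.}, 75:786--798, 2008.

\bibitem{Va} J.~L. V\'azquez. A strong maximum principle for some quasilinear elliptic equations. \emph{Appl. Math. Optim.}, 12:191--202, 1984.
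\end{thebibliography}

\end{document}
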